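# Certified Robustness with Additive Noise from One Hölder Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding Gaussian noise to the input of a classifier makes its most likely label provably stable under small perturbations. Li, Chen, Wang and Carin quantified this with a radius expressed through a generalized mean of the two largest class probabilities. Their proof minimizes a Rényi divergence over the simplex and then applies data processing. Later approaches use convex duality, or establish a different radius that must still be compared with theirs. We prove the theorem directly, by reweighting two classes and applying Hölder's inequality once. No optimization problem is solved, and neither divergences nor Gaussian quantiles are needed. A short additional step rules out ties on the boundary of the certified ball. The same weights recover the underlying Rényi bound and the $\ell_1$ certificate for Laplacian noise.

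## 1 Introduction

Small changes to an image can change the prediction of a neural network [1]. A certified defense answers this threat with a radius within which the prediction provably stays fixed. Additive noise provides such a radius for an arbitrary classifier [2, 3, 4], using only the probabilities of its outputs on a noisy input.

An early result of this kind is Theorem 2 of Li, Chen, Wang and Carin [3]. Its radius involves a generalized mean of negative order, which emerges in their proof from the solution of a constrained optimization problem. We observe that the definition of this mean already gives the identity needed for a direct proof. This paper makes the following contributions:

- We prove the theorem of [3] from two explicit weights, Hölder's inequality and the Gaussian moment generating function.
- We obtain the full statement, with any number of classes, the supremum over all orders and the non-strict hypothesis. In particular, we exclude ties at the certified radius, a case the original argument does not separate.
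- We recover the Rényi bound and the $\ell_1$ certificate of [3] in a few lines each.

## 2 Background and Related Work

A certificate for additive noise was first derived from differential privacy in [2], and was improved in [3]. The proof in [3] finds the least Rényi divergence needed to change the top class. An exchange argument orders the coordinates of a minimizer, and the KKT conditions determine it. Data processing then transfers the bound to the Gaussian inputs. This divergence bound has since been reused for input-dependent noise [5] and for filtered noise [6]. Analogues for other divergences, including the order-one case, are given in [7].

A second line of work treats certification as convex optimization. The framework of [8] covers general $f$-divergences, including the Rényi case, and tests the difference of two class indicators. It is the closest in spirit to our argument. Our test function is an affine function of that difference and can be viewed as an explicit dual solution, although verifying it requires no duality theory.

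The optimal Gaussian radius was found in [4] through the Neyman–Pearson lemma, and a more concise proof through a Lipschitz estimate appears in [9]. We discuss these in Section 5.

Changing measure by Hölder's inequality is a standard technique. It appears in risk-sensitive bounds [10], PAC-Bayesian analysis [11] and Rényi differential privacy [12]. For Gaussians it is the Euclidean case of Wang's Harnack inequality [13], and its order-one form is the Donsker–Varadhan inequality. Our contribution is the choice of weights that turns this technique into a complete proof of the theorem of [3].

## 3 Preliminaries

### 3.1 Notation

Let $f:\mathbb R^d\to\{1,\dots,k\}$ be measurable, with $k\ge2$, and let $\sigma>0$. For inputs $\mathbf x,\mathbf x'$, write $\mathbb E$ for expectation when $Y\sim N(\mathbf x,\sigma^2I)$, and $\mathbb E'$ when $Y\sim N(\mathbf x',\sigma^2I)$. The corresponding distributions of $f(Y)$ are $(p_i)$ and $(p'_i)$.

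Let $a=p_{(1)}$ and $b=p_{(2)}$ be the largest and second largest of the $p_i$. For $\alpha>1$, define

$$
m_\alpha=\left(\frac{a^{1-\alpha}+b^{1-\alpha}}2\right)^{\frac1{1-\alpha}}\in[b,a],
\qquad
S_\alpha=1-a-b+2m_\alpha .
$$

Both extend continuously to $\alpha=1$, where $m_1=\sqrt{ab}$. If $b=0$, we set $m_\alpha=0$ and $-\log 0=\infty$.

### 3.2 Gaussian Likelihood Ratio

Suppose $t=\|\mathbf x'-\mathbf x\|_2/\sigma>0$. The ratio of the two Gaussian densities at $Y$ is

$$
Z=e^{tG-t^2/2},\qquad G=\frac{\langle Y-\mathbf x,\ \mathbf x'-\mathbf x\rangle}{\sigma\|\mathbf x'-\mathbf x\|_2},
$$

so that $\mathbb E'[U]=\mathbb E[UZ]$ for every $U\ge0$. The variable $G$ is $N(0,1)$ under $\mathbb E$ and $N(t,1)$ under $\mathbb E'$. Hence

$$
\mathbb E Z^\alpha=e^{\alpha(\alpha-1)t^2/2},\qquad \mathbb E'\log Z=t^2/2. \tag{1}
$$

## 4 Certified Robustness by Reweighting

Suppose a rival class $j$ catches up with the top class $c$ when $\mathbf x$ moves to $\mathbf x'$. To detect this, we lower the weight of $c$ and raise the weight of $j$, by the factors that take $a$ and $b$ to their generalized mean.

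**Lemma 1.** *Let $p_c=a$ and $b>0$, and suppose $p'_j\ge p'_c$ for some $j\ne c$. For $\alpha\ge1$, set*

$$
w_c=\frac{m_\alpha}{a},\qquad w_j=\frac{m_\alpha}{b},\qquad w_i=1\quad(i\ne c,j).
$$

*Then $\sum_i p'_iw_i^{\alpha-1}\ge1$ and $\sum_i p_iw_i^\alpha\le S_\alpha$.*

Both inequalities follow by substitution (Appendix A). With $W=w_{f(Y)}$, Hölder's inequality applied to $\mathbb E[W^{\alpha-1}Z]$ combines them into

$$
1\le S_\alpha\, e^{\alpha t^2/2}.
$$

Solving for $t$ gives the radius in the main theorem, whose proof is written out in Appendix B.

**Theorem 2** (Li, Chen, Wang and Carin [3]). *If $\|\mathbf x-\mathbf x'\|_2\le L$ and*

$$
L^2\le\sup_{\alpha>1}\left(-\frac{2\sigma^2}{\alpha}\log S_\alpha\right), \tag{2}
$$

*then $\operatorname{argmax}_i p_i=\operatorname{argmax}_i p'_i$.*

We prove equality of the sets of maximizers, so the conclusion holds under any fixed rule for breaking ties. The rest of this section records by-products that the proof does not use.

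**Laplacian Noise.** Replace the Gaussian by noise with density proportional to $e^{-\|\mathbf y\|_1/\lambda}$. By the triangle inequality, the likelihood ratio is at most $e^{\|\mathbf x-\mathbf x'\|_1/\lambda}$. Let $p_c=a$ and $j\ne c$. Let $H$ equal $0$ when $f(Y)=c$, $2$ when $f(Y)=j$, and $1$ otherwise. For $a>b>0$, this is the limit of $W^{\alpha-1}$ as $\alpha\to\infty$. Then

$$
1+p'_j-p'_c=\mathbb E'H\le e^{\|\mathbf x-\mathbf x'\|_1/\lambda}\,\mathbb EH\le e^{\|\mathbf x-\mathbf x'\|_1/\lambda}(1-a+b),
$$

which proves the $\ell_1$ certificate of [3].

**Theorem 3.** *Under Laplacian noise, if $\|\mathbf x-\mathbf x'\|_1\le-\lambda\log(1-a+b)$, then a top class at $\mathbf x$ is a top class at $\mathbf x'$. It is the only one if the inequality is strict.*

Here a tie on the boundary is possible. On the line, take $\mathbf x=0$ and a binary classifier with threshold $s>0$. Then $1-a+b=2b=e^{-s/\lambda}$, so the radius is $s$, and the two classes tie at $\mathbf x'=s$.

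**The Rényi Bound.** Let $P=(p_i)$ and $P'=(p'_i)$ be any two distributions satisfying the hypotheses of Lemma 1. For $\alpha>1$, suppose $D_\alpha(P'\|P)=\frac1{\alpha-1}\log\sum_i p_i(p'_i/p_i)^\alpha$ is finite. Hölder's inequality on the support of $P$ gives

$$
1\le\sum_ip_i\,w_i^{\alpha-1}\,\frac{p'_i}{p_i}\le\left(S_\alpha\,e^{D_\alpha(P'\|P)}\right)^{\frac{\alpha-1}\alpha}.
$$

Thus $D_\alpha(P'\|P)\ge-\log S_\alpha$, which is the bound obtained from the KKT conditions in [3, Lemma 1]. If $b=0$, a change of top class makes the divergence infinite, and the bound is trivial.

**Estimated Probabilities and Random Classifiers.** The proofs remain valid if $a>b>0$ are only bounds, with $p_c\ge a$ and $p_i\le b$ for all $i\ne c$. Confidence limits may therefore be substituted in (2). They also remain valid if $f$ uses an independent random seed, which we include in both expectations.

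## 5 Comparison to [4] and [9]

Let $\Phi$ be the standard normal distribution function, and suppose $a>b>0$. The results of [4, 9] certify the open ball of radius

$$
R=\frac\sigma2\left(\Phi^{-1}(a)-\Phi^{-1}(b)\right).
$$

This is a stronger certificate, and we do not reprove it. Deducing Theorem 2 from it takes two steps. One first proves that certificate, by comparing decision regions with half-spaces. One must then show $L_*<R$, where $L_*^2$ is the supremum in (2). This is an inequality between generalized means and Gaussian quantiles. The optimality of $R$ does not supply it unless $L_*$ is already known to be a valid radius.

Our proof needs neither step, and it yields the second as a corollary. Take $\mathbf x=0$ on the line and the extremal classifier of [4], with class 1 on $(-\infty,\sigma\Phi^{-1}(a)]$ and class 2 on $(-\sigma\Phi^{-1}(b),\infty)$. Divide the interval between them into finitely many classes of probability at most $b$. Classes 1 and 2 tie at the midpoint $\mathbf x'=R$, so Theorem 2 forces $L_*<R$.

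## 6 Conclusions

The certificate of [3] follows from Hölder's inequality applied to a function with at most three values. The generalized mean appears because it makes the decrease of $W^{\alpha-1}$ on the top class equal to its increase on the rival. Apart from the boundary case, the noise enters only through a moment of its likelihood ratio, so the same weights apply to any noise for which that moment can be bounded.

## A Proof of Lemma 1

We have $w_c\le1\le w_j$, and the definition of $m_\alpha$ gives

$$
w_c^{\alpha-1}+w_j^{\alpha-1}=2 .
$$

Multiplying by $m_\alpha=aw_c=bw_j$ gives $aw_c^\alpha+bw_j^\alpha=2m_\alpha$. Since $p'_j\ge p'_c$ and $p_j\le b$,

$$
\sum_ip'_iw_i^{\alpha-1}=1+(p'_j-p'_c)(w_j^{\alpha-1}-1)\ge1,
$$

$$
\sum_ip_iw_i^\alpha\le1+a(w_c^\alpha-1)+b(w_j^\alpha-1)=S_\alpha.\qquad\blacksquare
$$

## B Proof of Theorem 2

If $b=0$, then $f$ is constant almost everywhere, so $p'=p$. If $a=b$, then $S_\alpha=1$ and (2) forces $\mathbf x'=\mathbf x$. We may therefore assume $a>b>0$ and $t>0$.

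Let $c$ be the top class at $\mathbf x$, and suppose for contradiction that $p'_j\ge p'_c$ for some $j\ne c$. Put $W=w_{f(Y)}$, with the weights of Lemma 1. For each $\alpha>1$, that lemma, Hölder's inequality and (1) give

$$
1\le\mathbb E'W^{\alpha-1}
=\mathbb E\left[W^{\alpha-1}Z\right]
<\left(\mathbb EW^\alpha\right)^{\frac{\alpha-1}\alpha}\left(\mathbb EZ^\alpha\right)^{\frac1\alpha}
\le\left(S_\alpha\,e^{\alpha t^2/2}\right)^{\frac{\alpha-1}\alpha}.
$$

Hölder's inequality is strict here: equality would make $Z$ a constant multiple of $W$ almost surely, whereas $Z$ is lognormal and $W$ takes at most three values. Hence

$$
g(\alpha):=-\frac2\alpha\log S_\alpha<t^2\qquad\text{for all }\alpha>1. \tag{3}
$$

The hypothesis gives $t^2\le\sup_{\alpha>1}g(\alpha)$. This contradicts (3), unless the supremum equals $t^2$ and is not attained. As $g$ is continuous on $[1,\infty)$, it would then be approached as $\alpha\to\infty$ or as $\alpha\to1$.

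As $\alpha\to\infty$, we have $g(\alpha)\to0<t^2$, because $b\le S_\alpha\le2$.

At $\alpha=1$, the weights satisfy $w_cw_j=1$, so $\mathbb E'\log W=(p'_j-p'_c)\log w_j\ge0$. Since $W/Z$ is not almost surely constant, Lemma 1, the strict Jensen inequality and (1) give

$$
\log S_1\ge\log\mathbb EW=\log\mathbb E'[W/Z]>\mathbb E'\log W-\mathbb E'\log Z\ge-t^2/2 .
$$

Thus $g(1)<t^2$ as well, which completes the contradiction. Therefore $p'_c>p'_j$ for every $j\ne c$. $\blacksquare$
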